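\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\transp}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Finite-Sample Anticoncentration with the Exact Variance\\ for Multinoulli Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the lower tail of the $\ell_1$-deviation of a Multinomial random variable satisfies a Bernstein inequality with the exact variance and the optimal leading constant, for every sample size, dimension and distribution.
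\end{abstract}

\section{Problem Formulation}
Let $p$ be a probability vector on $\{1,\dots,S\}$, with $S\ge2$, and let $\wh p_n\sim\frac1n\textit{Multinomial}(n,p)$. We study the lower quantiles of
\begin{equation}\label{eq:Zn}
Z_n:=\max_{v\in[0,D]^S}\left\{(\wh p_n-p)^\transp v\right\}=D\sum_{i=1}^S(\wh p_{n,i}-p_i)^+=\frac D2\|\wh p_n-p\|_1 .
\end{equation}
These quantiles limit how small an $\ell_1$ confidence ball around $\wh p_n$ can be. Since $D$ is only a scale factor, we take $D=2$ throughout, so that $Z_n=\|\wh p_n-p\|_1$.

Our starting point is an asymptotic bound for the uniform distribution, which was used to refute a dimension-free inequality stated by \citet{agrawal}.
\begin{proposition}{\citep[][Thm.~6]{qian}}\label{prop:qian}
Let $p$ be uniform and let $Z_S$ be the limit in distribution of $\sqrt nZ_n$ as $n\to\infty$. For every $\delta\in(0,1)$,
\[
\P\Bigg(Z_S\ge\sqrt{\frac{2(S-1)}{\pi}}-\sqrt{2\ln(2/\delta)}\Bigg)\ge1-\delta .
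\]
\end{proposition}
For finite $n$, the standard tool is the bounded differences inequality, which \citet{berend} combine with estimates of $\E[Z_n]$. Changing one sample moves $Z_n$ by at most
\[
b_n:=2\min\{1/n,\|p\|_\infty\}.
\]
\begin{proposition}{\citep{mcdiarmid}}\label{prop:mcd}
For every $n$, $p$ and $\delta\in(0,1)$,
\[
\P\Big(Z_n\ge\E[Z_n]-\sqrt{\tfrac12nb_n^2\ln(1/\delta)}\Big)\ge1-\delta .
\]
\end{proposition}
Neither bound reflects the actual fluctuations of $Z_n$. For uniform $p$ and $n\ge S$, both treat $\sqrt nZ_n$ as a variable of variance $1$. The variance in the central limit theorem for $1\ll S\ll n$ is $1-2/\pi$ \citep{beirlant}. In the Gaussian limit this loss can be avoided by using convexity. The first result of this kind is due to \citet{paouris}, and the following version has the optimal exponent.
\begin{proposition}{\citep[][Thm.~3]{chen}}\label{prop:chen}
Let $F$ be a square-integrable convex function of a standard Gaussian vector. For every $\delta\in(0,1)$,
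\[
\P\Big(F\ge\E[F]-\sqrt{2\Var(F)\ln(1/\delta)}\Big)\ge1-\delta .
\]
\end{proposition}
Prop.~\ref{prop:chen} applies to $Z_S$, but it gives no information for a fixed $n$. The refinements of Prop.~\ref{prop:mcd} that we know of either use a proxy for the variance or concern special regimes. \citet{dgpp} use a Bernstein form of the bounded differences inequality, and \citet{gupta} obtain sharp asymptotic error exponents in uniformity testing. When $\|p\|_\infty\le1/n$, the variable $Z_n/2$ is the missing mass. \citet{benhamou} prove Bernstein inequalities for it, and their Example~2 shows that the proxy can be of larger order than the variance. The exact variance is available when $p$ is uniform and $n\le S$. In that case $Z_n$ is proportional to the number of empty cells, which is distributed as a sum of independent Bernoulli variables \citep{vatutin}.

\textit{An inequality with the exact variance.}
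We ask whether the conclusion of Prop.~\ref{prop:chen} holds for $Z_n$ itself, with no relation imposed between $n$, $S$, $p$ and $\delta$. Thm.~\ref{thm:main} shows that it does, up to an additive term of order $b_n\ln(1/\delta)$, and this term cannot be dropped. The corresponding statement for the upper tail is false. The result is therefore out of reach of Bernstein inequalities that treat the two tails alike, such as that of \citet{maurer}.

\section{Theoretical Analysis (the finite-sample case)}\label{sec:finite}
The argument has three steps. We first prove a discrete counterpart of Prop.~\ref{prop:chen} for a smoothed statistic, in which a small fraction of the samples is averaged out. We then remove the smoothing. Finally, we show that the resulting errors are controlled by the variance of $Z_n$.

Let $X_1,\dots,X_n$ be i.i.d.\ with law $p$, and let $N_i=\sum_j\ind\{X_j=i\}=n\wh p_{n,i}$. Cells of zero mass can be discarded and a point mass gives $Z_n=0$, so we assume $0<p_i<1$. We write $\nu_i=p_i(1-p_i)$ and $\Delta f(x)=f(x+1)-f(x)$. For a function $a$ on $\{1,\dots,S\}$, $\Var_p(a)$ is its variance under $p$. We call
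\[
F=\sum_{i=1}^Sf_i(N_i),\qquad f_i:\{0,\dots,n\}\to\mathbb R,
\]
\emph{admissible} if each $\Delta f_i$ is nondecreasing with values in $[0,1]$. For such a statistic we set $\omega_i=\Delta f_i(n-1)-\Delta f_i(0)$, $\gamma(i)=\E[\Delta f_i(\Bin(n-1,p_i))]$, and
\[
\sigma^2=\Var(F),\qquad V=n\Var_p(\gamma),\qquad R^2=\sum_{i=1}^S\omega_i^2\min\{n\nu_i,n^2\nu_i^2\}.
\]
With $\beta=\min\{1,n\|p\|_\infty\}$, the increments of $x\mapsto(x-np_i)^+$ on $\{0,\dots,n\}$ lie in $[1-\beta,1]$. By Eq.~\ref{eq:Zn}, $Z_n$ is thus an affine function of an admissible statistic:
\begin{equation}\label{eq:Fstar}
Z_n=b_nF^\star+2(1-\beta),\qquad F^\star:=\sum_{i=1}^S\frac{(N_i-np_i)^+-(1-\beta)N_i}{\beta}.
\end{equation}

The proof of Prop.~\ref{prop:chen} in \citep{chen} represents an exponential tilt as a drift added to a Brownian motion and then uses convexity along the drift. We borrow this plan. Integer counts cannot be shifted by a small drift, so we shift success probabilities instead. The expectation of a convex function is not jointly convex in these probabilities, but it satisfies an approximate tangent inequality.

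\begin{lemma}\label{lem:tangent}
Let $f$ be convex on $\{0,\dots,k\}$, and let $h=\Delta^2f$ on $\{0,\dots,k-2\}$ and $h=0$ elsewhere. Let $T=\sum_{j=1}^kI_j$, where the $I_j$ are independent Bernoulli variables with means $r_j$. If $\theta\in[0,1]$ and $|r_j-\theta|\le\varepsilon$ for all $j$, then
\begin{align*}
\E[f(\Bin(k,\theta))]\ge{}&\E[f(T)]+\sum_{j=1}^k(\theta-r_j)\,\E[\Delta f(T-I_j)]\\
&-k\varepsilon^2\,\E[h(T)+h(T-1)+h(T-2)].
\end{align*}
\end{lemma}

To make room for the shift, we erase some samples. A tilted sequence with enough erasures can be completed into an exactly i.i.d.\ sequence with law $p$, by filling the erased positions from suitably biased laws. Lem.~\ref{lem:tangent} compares the biased filling with the unbiased one. Its linear term involves exactly the martingale increments of $F$, and this is how the true variance enters.

\begin{lemma}\label{lem:smooth}
Let $F$ be admissible and $\tau>0$. Obtain $Y$ from $(X_1,\dots,X_n)$ by replacing each entry, independently with probability $1-e^{-\tau}$, by a blank symbol $*$. Then $G(Y):=\E[F\mid Y]$ satisfies
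\[
\ln\E\big[e^{-\tau(G(Y)-\E[F])}\big]\le\tau^2\Big(\frac{\sigma^2}2+1.2R\Big).
\]
\end{lemma}

The erased fraction is at most the tilt parameter $\tau$. For this reason, passing from $G$ back to $F$ only costs terms of third order.

\begin{lemma}\label{lem:mgf}
Let $F$ be admissible and $U=\min\{n/2,\,4V+14R^2\}$. For every $\lambda\in(0,1/4]$,
\begin{equation}\label{eq:mgf}
\ln\E\big[e^{-\lambda(F-\E[F])}\big]\le\frac{\lambda^2}{1-\lambda}\Big(\frac{\sigma^2}2+1.2R\Big)+\lambda^3U .
\end{equation}
Moreover, for every $s>0$ with $s\ge\sigma$ and every $x>0$,
\begin{equation}\label{eq:tail}
\P\bigg(F<\E[F]-s\sqrt{2x}-\Big(6+\frac{2.3R}{s}+\frac{2U}{s^2}\Big)x\bigg)\le e^{-x}.
\end{equation}
\end{lemma}

For a general admissible statistic, $R$ may be much larger than $\sigma$. This does not happen for $F^\star$, because each of its summands bends at the mean of the corresponding count.

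\begin{lemma}\label{lem:var}
For $F=F^\star$ and every $n$ and $p$,
\[
V+\frac{R^2}{104}\le\sigma^2\le2V+4R^2 .
\]
\end{lemma}

The coefficient of $x$ in Eq.~\ref{eq:tail} is therefore bounded by a universal constant, which gives our main result.

\begin{theorem}\label{thm:main}
Let $n\ge1$, let $p$ be any probability vector on $\{1,\dots,S\}$, and let $Z_n=\|\wh p_n-p\|_1$ and $b_n=2\min\{1/n,\|p\|_\infty\}$. For every $\delta\in(0,1)$,
\[
\P\Big(Z_n\ge\E[Z_n]-\sqrt{2\Var(Z_n)\ln(1/\delta)}-C\,b_n\ln(1/\delta)\Big)\ge1-\delta,
\]
where one can take $C=3000$.
\end{theorem}

Lem.~\ref{lem:var} also determines $\Var(Z_n)$ up to universal factors. For example, if $p$ is uniform and $n\ge2$, then $V=0$ and $\omega_i=1$, so $\Var(\sqrt nZ_n)$ is of order $\min\{1,n/S\}^3$. The proxy in Prop.~\ref{prop:mcd} is $\min\{1,n/S\}^2$. We have not optimized $C$. For the uniform distribution, applying Lem.~\ref{lem:mgf} with an explicit bound on the variance gives a much smaller constant.

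\begin{corollary}\label{cor:uniform}
Let $p$ be uniform and $\mu_{n,S}=\frac S{\sqrt n}\E|\Bin(n,\frac1S)-\frac nS|$. For every $n\ge1$, $S\ge2$ and $\delta\in(0,1)$,
\[
\P\Bigg(\sqrt nZ_n\ge\mu_{n,S}-\sqrt{2\Big(1-\frac2\pi+2.3\sqrt{S/n}\Big)\ln(1/\delta)}-\frac{50\ln(1/\delta)}{\sqrt n}\Bigg)\ge1-\delta .
\]
Furthermore, $|\mu_{n,S}-\sqrt{2(S-1)/\pi}|\le S/\sqrt n$.
\end{corollary}

Letting $n\to\infty$ gives Prop.~\ref{prop:qian} with $\sqrt{2\ln(2/\delta)}$ replaced by $\sqrt{2(1-2/\pi)\ln(1/\delta)}$. This limiting case can also be derived from Prop.~\ref{prop:chen}. The contribution of Thm.~\ref{thm:main} is that it holds for every finite $n$ and every $p$. We conclude by showing in what sense the bounds are optimal.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] Suppose that $A,B\ge0$ satisfy, for all $n$, $S$, $p$ and $x>0$,
\[
\P\Big(Z_n<\E[Z_n]-A\sqrt{\Var(Z_n)\,x}-Bb_nx\Big)\le e^{-x}.
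\]
Then $A\ge\sqrt2$ and $B>0$. If $A=\sqrt2$, then $B\ge1/3$.
\item[(ii)] The constant $1-2/\pi$ in Cor.~\ref{cor:uniform} cannot be decreased.
\item[(iii)] The analogue of Thm.~\ref{thm:main} for the upper tail is false for every value of $C$.
\end{enumerate}
\end{proposition}

\clearpage
\appendix
\section{Proofs for the finite-sample scenario}
We begin with notation shared by several proofs. For an admissible $F$, let $g_i=\Delta f_i$, and let $h_i=\Delta^2f_i$ on $\{0,\dots,n-2\}$ and $h_i=0$ elsewhere. Then $h_i\ge0$ and $\sum_xh_i(x)=\omega_i\le1$. With $N_i^{-j}=N_i-\ind\{X_j=i\}$, we have
\begin{equation}\label{eq:loo}
F=\sum_if_i(N_i^{-j})+g_{X_j}\big(N_{X_j}^{-j}\big).
\end{equation}
In particular, changing one sample changes $F$ by at most $1$. Write $X_{<j}=(X_1,\dots,X_{j-1})$ and define
\[
\gamma_j(i)=\E[g_i(N_i^{-j})\mid X_{<j}],\qquad u_j(i)=\gamma_j(i)-\sum_lp_l\gamma_j(l),\qquad\Gamma=\Var_p(\gamma_n).
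\]
Thus $\gamma_1=\gamma$, $|u_j|\le1$ and $\Gamma\le1/4$. By Eq.~\ref{eq:loo}, the $j$-th increment of the Doob martingale of $F$ is $u_j(X_j)$. Exchanging $X_j$ and $X_n$ shows that $\gamma_j=\E[\gamma_n\mid X_{<j}]$. Orthogonality of the increments and convexity of $\Var_p$ then give
\begin{equation}\label{eq:doob}
\sigma^2=\sum_{j=1}^n\E[\Var_p(\gamma_j)],\qquad\Var_p(\gamma_j)\le\E[\Gamma\mid X_{<j}].
\end{equation}
Finally, let $\phi(t)=e^t-1-t$. We use Bennett's bound: if $\xi$ is centered and $|\xi|\le1$, then
\begin{equation}\label{eq:bennett}
\ln\E[e^{-t\xi}]\le\phi(t)\,\E[\xi^2]\qquad\text{for all }t\ge0.
\end{equation}

\subsection{Proof of Lem.~\ref{lem:tangent}}
For $k\le1$ the statement is an identity, so let $k\ge2$. For $t\in[0,1]^k$, let $\Psi(t)$ be the expectation of $f$ at a sum of independent Bernoulli variables with means $t_j$. The function $\Psi$ is affine in each coordinate. Its mixed second derivatives are expectations of $\Delta^2f$, hence nonnegative. So $\Psi$ is convex along every direction whose coordinates are all nonnegative or all nonpositive. Put
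\[
a_j=\partial_j\Psi(r)=\E[\Delta f(T-I_j)],\qquad H=\E[h(T)+h(T-1)+h(T-2)].
\]

If $\sum_jr_j\le k\theta$, raise coordinates of $r$ that are below $\theta$, without exceeding $\theta$, until the sum is $k\theta$. Otherwise, lower coordinates that are above $\theta$ in the same way. Call the result $r'$ and set $e_j=\theta-r_j'$, so that $\sum_je_j=0$ and $|e_j|\le\varepsilon$. By \citet[Thm.~3]{hoeffding}, among sums of $k$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. Together with convexity along $r'-r$, this gives
\[
\Psi(\theta,\dots,\theta)\ge\Psi(r')\ge\Psi(r)+\sum_j(\theta-r_j)a_j-\sum_je_ja_j .
\]
For $j\ne l$ we have $a_j-a_l=(r_l-r_j)\E[h(T-I_j-I_l)]$, and hence $|a_j-a_l|\le H|r_j-r_l|$. Both $\sum_{j,l}(e_j-e_l)^2$ and $\sum_{j,l}(r_j-r_l)^2$ are at most $2k^2\varepsilon^2$. Using $\sum_je_j=0$ and the Cauchy--Schwarz inequality, we conclude that
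\[
\sum_je_ja_j=\frac1{2k}\sum_{j,l}(e_j-e_l)(a_j-a_l)\le k\varepsilon^2H .
\]

\subsection{Proof of Lem.~\ref{lem:smooth}}
The entries of $Y$ are i.i.d.\ with law $\bar p$, where $\bar p(i)=e^{-\tau}p_i$ and $\bar p(*)=1-e^{-\tau}$. The indices $i,l$ always range over $\{1,\dots,S\}$, while $a,a'$ may also equal $*$. The value $G(y)$ is the expectation of $F$ when the blanks of $y$ are filled independently from $p$. Hence changing one entry of $y$ changes $G(y)$ by at most $1$.

\textit{The tilted law.}
Let $Q(y)\propto e^{-\tau G(y)}\bar p^{\otimes n}(y)$, and let $q_j$ be the conditional law of $Y_j$ given $Y_{<j}$ under $Q$. By the definition of $Q$ and the chain rule for relative entropy,
\begin{equation}\label{eq:gibbs}
\ln\E_{\bar p^{\otimes n}}[e^{-\tau G}]=-\tau\E_Q[G]-\sum_{j=1}^n\E_Q[\KL(q_j\|\bar p)].
\end{equation}
As a function of $a$, the ratio $\rho_j(a)=q_j(a)/\bar p(a)$ is proportional to $\E_{\bar p^{\otimes n}}[e^{-\tau G}\mid Y_{<j},Y_j=a]$. Therefore $\rho_j(a)\le e^\tau\rho_j(a')$ for all $a,a'$. Since $\rho_j$ has mean $1$ under $\bar p$, it takes values in $[e^{-\tau},e^\tau]$, and
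\begin{equation}\label{eq:dominated}
e^{-2\tau}p_i\le q_j(i)\le p_i .
\end{equation}
It follows that $r_j(i):=(p_i-q_j(i))/q_j(*)$ is a probability vector on $\{1,\dots,S\}$, which depends only on $Y_{<j}$. It satisfies
\begin{equation}\label{eq:drift}
q_j(*)\big(p_i-r_j(i)\big)=q_j(i)-p_i\sum_lq_j(l)=e^{-\tau}p_i\sum_{l\ne i}p_l\big(\rho_j(i)-\rho_j(l)\big).
\end{equation}
We have $|\rho_j(i)-\rho_j(l)|\le(e^\tau-1)\min_a\rho_j(a)\le(e^\tau-1)\rho_j(*)=e^\tau q_j(*)$. Thus Eq.~\ref{eq:drift} implies
\begin{equation}\label{eq:small}
|p_i-r_j(i)|\le\nu_i .
\end{equation}

\textit{The coupling.}
For the rest of this proof, $(X,Y)$ denotes the following process. At step $j$, draw $Y_j$ from $q_j$. If $Y_j\ne*$, set $X_j=Y_j$. Otherwise draw $X_j$ from $r_j$, using fresh randomness. Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ steps.

The laws $q_j$ and $r_j$ depend only on $Y_{<j}$. So $Y\sim Q$ and, given all of $Y$, the values $X_j$ at the blank positions are independent with laws $r_j$. On the other hand,
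\[
\P(X_j=i\mid\mathcal F_{j-1})=q_j(i)+q_j(*)r_j(i)=p_i .
\]
Thus $X$ is i.i.d.\ with law $p$, and $(X_{j+1},\dots,X_n)$ is independent of $\mathcal F_j$. We compute $F$, $N_i$, $\gamma_j$ and $u_j$ from this $X$. By Eq.~\ref{eq:dominated},
\[
\P(Y_j=*\mid\mathcal F_{j-1},X)=1-\frac{q_j(X_j)}{p_{X_j}}\le2\tau .
\]
Hence the number $K$ of blanks satisfies $\E[K\mid X]\le2\tau n$.

Condition on $Y$, and let $y_i$ be the number of its entries equal to $i$. We apply Lem.~\ref{lem:tangent} to $f_i(y_i+\cdot)$ with $k=K$, $\theta=p_i$ and $\varepsilon=\nu_i$, as Eq.~\ref{eq:small} allows. Summing over $i$ and averaging over $Y$ gives
\begin{equation}\label{eq:linearized}
\E_Q[G]\ge\E[F]+\sum_{j=1}^n\E\Big[\ind\{Y_j=*\}\sum_i\big(p_i-r_j(i)\big)g_i(N_i^{-j})\Big]-\sum_i\nu_i^2\,\E[K\bar h_i(N_i)],
\end{equation}
where $\bar h_i(x)=h_i(x)+h_i(x-1)+h_i(x-2)$.

\textit{The error term.}
We have $0\le\bar h_i\le\omega_i$ and $\sum_x\bar h_i(x)=3\omega_i$. Every atom of a sum of independent Bernoulli variables is at most $0.47$ divided by the standard deviation of the sum \citep{baillon}. Hence $\E[\bar h_i(N_i)]\le\frac32\omega_i\min\{1,(n\nu_i)^{-1/2}\}$. Also $\sum_i\nu_i^2\le\max_ip_i(1-p_i)^2\le4/27$. By the bound on $\E[K\mid X]$ and the Cauchy--Schwarz inequality,
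\[
\sum_i\nu_i^2\,\E[K\bar h_i(N_i)]\le3\tau\sum_i\nu_i\,\omega_i\min\{n\nu_i,\sqrt{n\nu_i}\}\le3\tau\sqrt{4/27}\,R\le1.2\tau R .
\]

\textit{The linear term.}
The count $N_i^{-j}$ does not involve $X_j$, and the later samples are independent of $\mathcal F_j$. So $\E[g_i(N_i^{-j})\mid\mathcal F_j]=\gamma_j(i)$, which is $\mathcal F_{j-1}$-measurable. Set $u_j(*)=0$. Conditioning first on $\mathcal F_j$ and then on $\mathcal F_{j-1}$, and using the first equality in Eq.~\ref{eq:drift}, we find that the $j$-th linear term in Eq.~\ref{eq:linearized} equals
\[
\E\Big[\sum_i\Big(q_j(i)-p_i\sum_lq_j(l)\Big)\gamma_j(i)\Big]=\E\Big[\sum_aq_j(a)u_j(a)\Big].
\]
The function $u_j$ is centered under $\bar p$, with second moment $e^{-\tau}\Var_p(\gamma_j)$. The variational inequality for relative entropy and Eq.~\ref{eq:bennett} give, for every realization of the past,
\[
-\tau\sum_aq_j(a)u_j(a)-\KL(q_j\|\bar p)\le\ln\sum_a\bar p(a)e^{-\tau u_j(a)}\le e^{-\tau}\phi(\tau)\Var_p(\gamma_j)\le\frac{\tau^2}2\Var_p(\gamma_j).
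\]
We now substitute Eq.~\ref{eq:linearized} into Eq.~\ref{eq:gibbs} and sum over $j$ using Eq.~\ref{eq:doob}. This yields
\[
\ln\E_{\bar p^{\otimes n}}[e^{-\tau G}]\le-\tau\E[F]+\frac{\tau^2\sigma^2}2+1.2\tau^2R .
\]

\subsection{Proof of Lem.~\ref{lem:mgf}}
Let $\tau=\lambda/(1-\lambda)$, and take $Y$ and $G$ as in the statement of Lem.~\ref{lem:smooth}, so that the erasures are independent of $X$. Define $L=\ln\E[e^{-\lambda(F-G)}\mid Y]$. By H\"older's inequality,
\[
\E\big[e^{-\lambda(F-\E[F])}\big]=\E\big[e^{-\lambda(G-\E[F])}e^L\big]\le\E\big[e^{-\tau(G-\E[F])}\big]^{1-\lambda}\;\E\big[e^{L/\lambda}\big]^\lambda .
\]
By Lem.~\ref{lem:smooth}, Eq.~\ref{eq:mgf} follows once we prove
\begin{equation}\label{eq:goal}
\E\big[e^{L/\lambda}\big]\le\E\big[e^{2\lambda^2n\Gamma}\big]\le e^{\lambda^2U}.
\end{equation}

\textit{First inequality in Eq.~\ref{eq:goal}.}
Condition on the set of erased positions, and let $k$ be its size. If $k=0$, then $L=0$. Otherwise, by symmetry, we may take these positions to be the last $k$. Then $F-G=\sum_{j>n-k}u_j(X_j)$. Put $\Lambda=\sum_{j>n-k}\Var_p(\gamma_j)$. Applying Eq.~\ref{eq:bennett} to each increment in turn gives
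\[
\E\big[e^{-2\lambda(F-G)-\phi(2\lambda)\Lambda}\mid Y\big]\le1 .
\]
By the Cauchy--Schwarz inequality, $e^{2L}\le\E[e^{\phi(2\lambda)\Lambda}\mid Y]$. Since $1/(2\lambda)\ge1$, Jensen's inequality gives
\[
e^{L/\lambda}\le\E[e^{\alpha\Lambda}\mid Y],\qquad\alpha:=\frac{\phi(2\lambda)}{2\lambda}\le\frac{\lambda}{1-2\lambda/3}\le1.2\lambda .
\]
With $k$ still fixed, Eq.~\ref{eq:doob} and two more applications of Jensen's inequality give
\[
\E[e^{\alpha\Lambda}]\le\frac1k\sum_{j>n-k}\E\big[e^{\alpha k\E[\Gamma\mid X_{<j}]}\big]\le\E[e^{\alpha k\Gamma}].
\]
The law of $\Gamma$ does not depend on $k$. Averaging over $k\sim\Bin(n,1-e^{-\tau})$, we obtain
\[
\E[e^{L/\lambda}]\le\E\big[\exp\big(n\tau(e^{\alpha\Gamma}-1)\big)\big].
\]
Here $\alpha\Gamma\le0.075$, so $e^{\alpha\Gamma}-1\le1.1\alpha\Gamma$. As $\tau\le4\lambda/3$, the exponent is at most $2\lambda^2n\Gamma$.

\textit{Second inequality in Eq.~\ref{eq:goal}.}
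The bound $e^{\lambda^2n/2}$ follows from $\Gamma\le1/4$. For the other bound, let $\xi_i=g_i(N_i^{-n})-\gamma(i)$. Since $\Var_p(\xi)=\frac12\sum_{i\ne l}p_ip_l(\xi_i-\xi_l)^2\le2\sum_i\nu_i\xi_i^2$, we have
\begin{equation}\label{eq:Gamma}
n\Gamma\le2V+4\sum_in\nu_i\xi_i^2,\qquad|\xi_i|\le\omega_i,\qquad\E[\xi_i^2]\le\omega_i^2n\nu_i .
\end{equation}
The last two inequalities hold because $g_i$ has oscillation $\omega_i$, and is therefore $\omega_i$-Lipschitz on the integers.

If $n\nu_i\ge1$, we bound $n\nu_i\xi_i^2$ by $\omega_i^2n\nu_i$, the $i$-th term of $R^2$. For $i\in\mathcal L:=\{i:n\nu_i<1\}$, write $n\nu_i\xi_i^2=\zeta_i+\zeta_i'$, where $\zeta_i=n\nu_i(\xi_i^+)^2$. Both parts lie in $[0,1]$. The first is nondecreasing in $N_i^{-n}$ and the second is nonincreasing.

Multinomial counts are negatively associated \citep{joagdev}. In particular, for nonnegative functions of distinct counts that are all nondecreasing or all nonincreasing, the expectation of the product is at most the product of the expectations. Let $t=8\lambda^2\le1/2$. We use the Cauchy--Schwarz inequality, negative association, and $e^z\le1+(e-1)z$ on $[0,1]$, to get
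\[
\ln\E\big[e^{t\sum_{i\in\mathcal L}(\zeta_i+\zeta_i')}\big]\le\frac12\sum_{i\in\mathcal L}\Big(\ln\E[e^{2t\zeta_i}]+\ln\E[e^{2t\zeta_i'}]\Big)\le(e-1)t\sum_{i\in\mathcal L}\omega_i^2n^2\nu_i^2 .
\]
Since $8(e-1)\le14$, Eq.~\ref{eq:Gamma} gives $\ln\E[e^{2\lambda^2n\Gamma}]\le\lambda^2(4V+14R^2)$. This proves Eq.~\ref{eq:goal}, and hence Eq.~\ref{eq:mgf}.

\textit{The tail bound.}
If $x\le1$, Cantelli's inequality gives $\P(F<\E[F]-s\sqrt{2x})\le1/(1+2x)\le e^{-x}$. If $x>1$, choose $\lambda=\min\{1/4,\sqrt{2x}/s\}$. By Eq.~\ref{eq:mgf} and Markov's inequality, with probability at least $1-e^{-x}$,
\[
\E[F]-F\le\frac x\lambda+\frac{\lambda s^2}2+\frac23\lambda^2s^2+1.6\lambda R+\lambda^2U .
\]
The five terms on the right are at most $s\sqrt{x/2}+4x$, $s\sqrt{x/2}$, $4x/3$, $2.3xR/s$ and $2xU/s^2$, respectively. Adding them gives Eq.~\ref{eq:tail}.

\subsection{Proof of Lem.~\ref{lem:var}}
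Eq.~\ref{eq:doob} and Eq.~\ref{eq:Gamma} give $\sigma^2\le n\E[\Gamma]\le2V+4R^2$. If $n=1$, then $R=0$ and $\sigma^2=V$, so we assume $n\ge2$ for the lower bound.

We use the Hoeffding decomposition. For arbitrary functions $f_i$, let $a_{i,k}=\E[\Delta^kf_i(\Bin(n-k,p_i))]$. View $f_i(N_i)$ as a multi-affine function of the indicators $\ind\{X_j=i\}$. Expanding it around $(p_i,\dots,p_i)$ gives
\[
f_i(N_i)=\sum_{J\subseteq\{1,\dots,n\}}a_{i,|J|}\prod_{j\in J}\big(\ind\{X_j=i\}-p_i\big).
\]
Terms with different sets $J$ are orthogonal. With $\Sigma_{il}=p_i\ind\{i=l\}-p_ip_l$, it follows that
\begin{equation}\label{eq:anova}
\Var\Big(\sum_if_i(N_i)\Big)=\sum_{k=1}^n\binom nk\sum_{i,l}a_{i,k}\,a_{l,k}\,(\Sigma_{il})^k .
\end{equation}
Each inner sum is a second moment, hence nonnegative. For an admissible statistic, the term $k=1$ equals $V$, and $a_{i,2}\ge0$ for all $i$. Keeping only the diagonal of the term $k=2$, we obtain
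\begin{equation}\label{eq:twolevels}
\sigma^2\ge V+\binom n2\sum_i\nu_i^2a_{i,2}^2 .
\end{equation}

Now let $F=F^\star$, fix $i$, and let $P$ be the probability mass function of $\Bin(n-2,p_i)$. Its mode $m=\lfloor(n-1)p_i\rfloor$ lies in the open interval $(np_i-2,np_i)$. Adding an independent uniform variable on $[0,1]$ to this binomial produces a density bounded by $P(m)$, with variance $(n-2)\nu_i+1/12$. Any density bounded by $P(m)$ has variance at least $1/(12P(m)^2)$. Therefore
\[
P(m)^{-2}\le1+12(n-2)\nu_i\le13\,\frac{n-1}n\max\{1,n\nu_i\}.
\]
If $h_i(x)\ne0$, then $0\le x\le n-2$ and $x<np_i<x+2$, so $|x-m|\le1$. In the cases $m=x+1$ and $m=x-1$ we have, respectively,
\[
\frac{P(x)}{P(m)}=\frac{(x+1)(1-p_i)}{(n-2-x)p_i}\ge\frac{x+1}{x+2},\qquad\frac{P(x)}{P(m)}=\frac{(n-1-x)p_i}{x(1-p_i)}\ge\frac{n-1-x}{n-x}.
\]
In all cases $P(x)\ge P(m)/2$. Hence $a_{i,2}=\sum_xh_i(x)P(x)\ge\omega_iP(m)/2$, and
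\[
\binom n2\nu_i^2a_{i,2}^2\ge\frac{\omega_i^2n^2\nu_i^2}{104\max\{1,n\nu_i\}}=\frac{\omega_i^2\min\{n\nu_i,n^2\nu_i^2\}}{104}.
\]
Inserting this into Eq.~\ref{eq:twolevels} completes the proof.

\subsection{Proof of Thm.~\ref{thm:main}}
Take $F=F^\star$. If $\sigma=0$, then $Z_n$ is constant and there is nothing to prove. Otherwise, Lem.~\ref{lem:var} gives $R\le10.2\sigma$ and $U\le4V+14R^2\le1456\sigma^2$. With $s=\sigma$, the coefficient of $x$ in Eq.~\ref{eq:tail} is at most $6+24+2912<3000$. The theorem follows by setting $x=\ln(1/\delta)$ and using Eq.~\ref{eq:Fstar}.

\subsection{Proof of Cor.~\ref{cor:uniform}}
Here $\nu_i=\nu=(S-1)/S^2$ and $\mu_{n,S}=\E[\sqrt nZ_n]$. We use the following result of \citet{goldstein}. For independent centered variables $\xi_j$, the Wasserstein-$1$ distance between $\sum_j\xi_j$ and a centered Gaussian with the same variance is at most $\sum_j\E|\xi_j|^3/\sum_j\E[\xi_j^2]$. For a centered binomial this ratio is at most $1$. Hence, with $c=\sqrt{2n\nu/\pi}$,
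\[
\big|\,\E|N_1-n/S|-c\,\big|\le1 .
\]
Multiplying by $S/\sqrt n$ proves the claim on $\mu_{n,S}$. The same estimate gives $(\E|N_1-n/S|)^2\ge c^2-2c$.

Next apply Eq.~\ref{eq:anova} with $f_i(x)=|x-n/S|$. The inner sum equals
\[
a_{1,k}^2\,\nu^kS\Big(1+(S-1)\big(\tfrac{-1}{S-1}\big)^k\Big)\le a_{1,k}^2\,\nu^k\frac{S^2}{S-1}=a_{1,k}^2\,\nu^{k-1}.
\]
Since $\sum_{k\ge1}\binom nka_{1,k}^2\nu^k=\Var(|N_1-n/S|)$ and $\nu\ge1/(2S)$, we get
\[
\Var(nZ_n)\le\frac{n\nu-c^2+2c}{\nu}\le nw,\qquad w:=1-\frac2\pi+2.3\sqrt{S/n}.
\]
The statistic $F=\sum_i(N_i-n/S)^+=nZ_n/2$ is admissible, and we may use $s^2=nw/4\ge n/11.1$ in Eq.~\ref{eq:tail}. Since $R^2\le n$ and $2U\le n$, the coefficient of $x$ is at most $6+2.3\sqrt{11.1}+11.1<25$. Multiplying by $2/\sqrt n$ gives the corollary.

\subsection{Proof of Prop.~\ref{prop:sharp}}
We repeatedly use that a bound $\P(\xi_k>t_k)\le\delta$ passes to the limit when $\xi_k$ converges in distribution and $t_k$ converges. The same holds for $\P(\xi_k<t_k)\le\delta$.

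\textit{Part (i).}
Fix $\mu>0$ and integers $M,n>\mu$. Give mass $\mu/(Mn)$ to each of $M$ cells, and spread the remaining mass evenly over $M'$ further cells. For large $M'$ we have $\|p\|_\infty=\mu/(Mn)<1/n$, so $b_n=2\mu/(Mn)$ and $Z_n=2\sum_ip_i\ind\{N_i=0\}$. By assumption, $\xi=(2-Z_n)/b_n$ satisfies
\begin{equation}\label{eq:poisson}
\P\Big(\xi>\E[\xi]+A\sqrt{\Var(\xi)\,x}+Bx\Big)\le e^{-x}\qquad\text{for all }x>0.
\end{equation}
At most $n$ of the further cells are occupied. So, as $M'\to\infty$, the difference between $\xi$ and the number of occupied cells among the first $M$ tends to zero uniformly. As $n\to\infty$, this number converges in distribution to $\Bin(M,1-e^{-\mu/M})$. As $M\to\infty$, the latter converges to a Poisson variable $\Pi$ with mean $\mu$. The mean and the variance converge at each step, so Eq.~\ref{eq:poisson} holds for $\Pi$.

By Cram\'er's theorem, $\mu^{-1}\ln\P(\Pi>(1+z)\mu)\to-\psi(z)$ as $\mu\to\infty$, for each $z\ge0$, where $\psi(z)=(1+z)\ln(1+z)-z$. Taking $x=t^2\mu$ gives
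\[
\psi(At+Bt^2)\ge t^2\qquad\text{for all }t>0.
\]
Letting $t\to\infty$ rules out $B=0$. As $t\to0$, the left side equals $A^2t^2/2+(AB-A^3/6)t^3+O(t^4)$. This forces $A\ge\sqrt2$, and $B\ge1/3$ when $A=\sqrt2$.

\textit{Part (ii).}
By the multivariate central limit theorem, $Z_S$ has the law of $S^{-1/2}\sum_i|W_i-\bar W|$, where $W_1,\dots,W_S$ are independent standard Gaussians with average $\bar W$. We have
\[
\frac1{\sqrt S}\Big|\sum_i\big(|W_i-\bar W|-|W_i|\big)\Big|\le\sqrt S\,|\bar W|\Big(\frac1S\Big|\sum_i\operatorname{sign}(W_i)\Big|+\frac2S\sum_i\ind\{|W_i|\le|\bar W|\}\Big),
\]
and the right side tends to $0$ in probability as $S\to\infty$. Hence $Z_S-\sqrt{2(S-1)/\pi}$ converges in distribution to $\mathcal N(0,1-2/\pi)$. Suppose that Cor.~\ref{cor:uniform} holds with $\kappa\ge0$ in place of $1-2/\pi$. Letting $n\to\infty$ and then $S\to\infty$ gives $\P(\sqrt{1-2/\pi}\,W_1<-\sqrt{2\kappa x})\le e^{-x}$ for all $x>0$. As $x\to\infty$, this requires $\kappa\ge1-2/\pi$.

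\textit{Part (iii).}
Let $p=(\frac12,\frac12)$. Then $\sqrt n\,b_n\to0$, and $\sqrt nZ_n$ converges to $|W_1|$ in distribution, together with its first two moments. The upper-tail analogue of Thm.~\ref{thm:main} would give
\[
\P\Big(|W_1|>\sqrt{2/\pi}+\sqrt{2(1-2/\pi)x}\Big)\le e^{-x}\qquad\text{for all }x>0.
\]
The left side is $e^{-(1-2/\pi+o(1))x}$ as $x\to\infty$, a contradiction.

\begin{thebibliography}{16}

\bibitem[Agrawal and Jia(2017)]{agrawal}
Shipra Agrawal and Randy Jia.
\newblock Optimistic posterior sampling for reinforcement learning: worst-case regret bounds.
\newblock In \emph{NIPS}, pages 1184--1194, 2017.

\bibitem[Baillon et~al.(2016)]{baillon}
Jean-Bernard Baillon, Roberto Cominetti, and Jos\'e Vaisman.
\newblock A sharp uniform bound for the distribution of sums of Bernoulli trials.
\newblock \emph{Combinatorics, Probability and Computing}, 25(3):352--361, 2016.

\bibitem[Beirlant et~al.(1994)]{beirlant}
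Jan Beirlant, L\'aszl\'o Gy\"orfi, and G\'abor Lugosi.
\newblock On the asymptotic normality of the $L_1$- and $L_2$-errors in histogram density estimation.
\newblock \emph{Canadian Journal of Statistics}, 22(3):309--318, 1994.

\bibitem[Ben-Hamou et~al.(2017)]{benhamou}
Anna Ben-Hamou, St\'ephane Boucheron, and Mesrob~I. Ohannessian.
\newblock Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications.
\newblock \emph{Bernoulli}, 23(1):249--287, 2017.

\bibitem[Berend and Kontorovich(2012)]{berend}
Daniel Berend and Aryeh Kontorovich.
\newblock On the convergence of the empirical distribution.
\newblock arXiv:1205.6711, 2012.

\bibitem[Chen(2023)]{chen}
Wei-Kuo Chen.
\newblock A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses.
\newblock arXiv:2311.08351, 2023.

\bibitem[Diakonikolas et~al.(2017)]{dgpp}
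Ilias Diakonikolas, Themis Gouleakis, John Peebles, and Eric Price.
\newblock Optimal identity testing with high probability.
\newblock arXiv:1708.02728, 2017.

\bibitem[Goldstein(2010)]{goldstein}
Larry Goldstein.
\newblock Bounds on the constant in the mean central limit theorem.
\newblock \emph{The Annals of Probability}, 38(4):1672--1689, 2010.

\bibitem[Gupta and Price(2022)]{gupta}
Shivam Gupta and Eric Price.
\newblock Sharp constants in uniformity testing via the Huber statistic.
\newblock arXiv:2206.10722, 2022.

\bibitem[Hoeffding(1956)]{hoeffding}
Wassily Hoeffding.
\newblock On the distribution of the number of successes in independent trials.
\newblock \emph{The Annals of Mathematical Statistics}, 27(3):713--721, 1956.

\bibitem[Joag-Dev and Proschan(1983)]{joagdev}
Kumar Joag-Dev and Frank Proschan.
\newblock Negative association of random variables with applications.
\newblock \emph{The Annals of Statistics}, 11(1):286--295, 1983.

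\bibitem[Maurer(2019)]{maurer}
Andreas Maurer.
\newblock A Bernstein-type inequality for functions of bounded interaction.
\newblock \emph{Bernoulli}, 25(2):1451--1471, 2019.

\bibitem[McDiarmid(1989)]{mcdiarmid}
Colin McDiarmid.
\newblock On the method of bounded differences.
\newblock In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Paouris and Valettas(2018)]{paouris}
Grigoris Paouris and Petros Valettas.
\newblock A Gaussian small deviation inequality for convex functions.
\newblock \emph{The Annals of Probability}, 46(3):1441--1454, 2018.

\bibitem[Qian et~al.(2020)]{qian}
Jian Qian, Ronan Fruit, Matteo Pirotta, and Alessandro Lazaric.
\newblock Concentration inequalities for multinoulli random variables.
\newblock arXiv preprint, January 2020.

\bibitem[Vatutin and Mikhailov(1982)]{vatutin}
V.~A. Vatutin and V.~G. Mikhailov.
\newblock Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles.
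\newblock \emph{Theory of Probability and Its Applications}, 27(4):734--743, 1982.

\end{thebibliography}

\end{document}
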